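\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\begin{document}

\title{The Tree Threshold of the Max-Distance Network Creation Game Is 3}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Tree Threshold of the Max-Distance Game Is 3}
\institute{}
\maketitle

\begin{abstract}
In the max-distance network creation game, each of $n$ agents buys incident edges at price $\alpha$ and also pays its largest distance to another agent. The tree conjecture for this game asks above which price all pure Nash equilibria are trees. The best known sufficient condition is $\alpha>19$, due to Wang, who asked for the optimal one. We determine it: every equilibrium graph is a tree for $\alpha>3$, while for every $\alpha\le 3$ there is an equilibrium with a cycle. For each fixed $\alpha>3$ we show that the price of anarchy tends to $(\alpha+2\lfloor\alpha\rfloor+3)/(\alpha+2)$ as $n\to\infty$, so Wang's upper bound of $3$ is the best constant for this range. We also go below the threshold. For $2<\alpha\le 3$, every cycle in an equilibrium is longer than a third of the diameter, and the price of anarchy is $O(\log n)$. The previous bound for these prices was $2^{O(\sqrt{\log n})}$, an order of growth that is known to occur at $\alpha=1$.
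\end{abstract}

\section{Introduction}

Communication networks and social networks are usually built by their participants, each of whom weighs the price of a link against the benefit of being close to the others. The network creation game of Fabrikant et al.~\cite{fabrikant} is the standard model of this process. The agents are the vertices of a graph. An agent pays $\alpha$ for each edge it buys, and it also pays a usage cost, which in the original game is the sum of its distances to the other agents. In the max-distance game of Demaine et al.~\cite{demaine}, the usage cost is the largest of these distances. This version describes agents who care about the worst case, or about the time a broadcast takes to reach everyone.

Two questions drive the study of both games. What do the equilibria look like? And how large is the price of anarchy (PoA), the factor by which an equilibrium can be more expensive than an optimal network? The questions are linked, because equilibria that are trees are within a constant factor of the optimum~\cite{fabrikant,mihalak}. Much of the literature therefore aims at the \emph{tree threshold}, the price above which no equilibrium has a cycle.

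For the max-distance game, Mihal\'ak and Schlegel~\cite{mihalak} proved that the threshold is at most $129$, and Wang~\cite{wang} lowered the bound to $19$. This is still the best known bound; see the recent account in~\cite{schlegel}. Wang posed two problems: to find the exact threshold, and to find the best constant bound on the price of anarchy above it. Below the threshold, the price of anarchy can be large. Schlegel~\cite{schlegel} showed that at $\alpha=1$ it is $2^{\Theta(\sqrt{\log n})}$ for infinitely many $n$. For $1<\alpha\le19$, nothing better than the general bound $2^{O(\sqrt{\log n})}$ of~\cite{mihalak} was known.

We solve both of Wang's problems. Our main result is that the tree threshold is exactly $3$ (Theorem~\ref{thm:tree}). For $\alpha>3$ every equilibrium graph is a tree, whatever the number of agents. For every $\alpha\le3$ some equilibrium has a cycle, and at $\alpha=3$ there is such an equilibrium for every $n\ge14$. For fixed $\alpha>3$ we then compute the limit of the price of anarchy as $n\to\infty$, which shows that the constant $3$ in Wang's bound cannot be lowered (Theorem~\ref{thm:poa}). Finally, for $2<\alpha\le3$ we show that equilibria have diameter $O(\log n)$, and so the price of anarchy is $O(\log n)$ (Theorem~\ref{thm:log}). Thus the growth found at $\alpha=1$ does not occur at any price above $2$. All results concern arbitrary pure Nash equilibria, strict or not. Table~\ref{tab} summarizes the bounds.

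\begin{table}[t]
\centering
\caption{Bounds on the PoA for $\alpha\ge1$. The lower bound at $\alpha=1$ holds for infinitely many $n$. The limit is for fixed $\alpha$ and $n\to\infty$.}\label{tab}
\renewcommand{\arraystretch}{1.5}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{|c|c|c|}
\hline
Edge price & Previously & This paper\\ \hline
$\alpha=1$ & $2^{\Theta(\sqrt{\log n})}$ \cite{mihalak,schlegel} & --\\ \hline
$1<\alpha\le2$ & $2^{O(\sqrt{\log n})}$ \cite{mihalak} & --\\ \hline
$2<\alpha\le3$ & $2^{O(\sqrt{\log n})}$ \cite{mihalak} & $O(\log n)$\\ \hline
$3<\alpha\le19$ & $2^{O(\sqrt{\log n})}$ \cite{mihalak} & $<3$, with limit $\frac{\alpha+2\lfloor\alpha\rfloor+3}{\alpha+2}$\\ \hline
$\alpha>19$ & $<3$ \cite{wang} & limit $\frac{\alpha+2\lfloor\alpha\rfloor+3}{\alpha+2}$\\ \hline
\end{tabular}
\end{table}

\section{Related Work}

Fabrikant et al.~\cite{fabrikant} formulated the first tree conjecture, with a constant threshold, for the sum-distance game. Albers et al.~\cite{albers} refuted it and showed that all equilibria are trees for $\alpha\ge12n\lceil\log n\rceil$. The conjectured threshold is now $n$. The proved bound has fallen to $273n$~\cite{mihalak}, $65n$~\cite{mamageishvili}, $17n$~\cite{alvarez}, $4n-13$~\cite{bilo} and $2n$~\cite{dippel}. Alimi et al.~\cite{alimi} recently showed that the price of anarchy of the sum-distance game is not bounded by a constant, using prices $\alpha=o(n)$.

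For the max-distance game, Demaine et al.~\cite{demaine} gave the first bounds on the price of anarchy, including the bound $2$ for $\alpha\ge n$. Mihal\'ak and Schlegel~\cite{mihalak} proved the bound $2^{O(\sqrt{\log n})}$ for all prices, and constant bounds for $\alpha=O(n^{-1/2})$ and for $\alpha>129$. Wang~\cite{wang} showed that the price of anarchy is less than $3$ whenever all equilibria are trees. Besides the lower bound at $\alpha=1$, Schlegel~\cite{schlegel} proved a constant upper bound for $\alpha=O(n^{-\varepsilon})$ with fixed $\varepsilon>0$.

The bounds $129$ and $19$ both come from playing an upper bound on the average degree of a biconnected component against a lower bound. Wang combined this method with min cycles, which were introduced by Lenzner~\cite{lenzner} and used for the sum-distance game in~\cite{alvarez,bilo,dippel}. We start from Wang's results on min cycles. Lemmas~\ref{lem:swap}--\ref{lem:range} below are essentially his, and we prove them for completeness. Lemma~\ref{lem:girth} sharpens his bound on the cycle length, and Lemma~\ref{lem:skip} is a form of the swap along a path of degree-$2$ vertices used in~\cite{mihalak,wang}. We do not estimate average degrees. The new part of the argument, in Lemmas~\ref{lem:hub}, \ref{lem:successor} and~\ref{lem:long}, concerns the agents who buy two edges in one biconnected component.

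\section{Game Model}

There is a set $V$ of $n\ge3$ agents and an edge price $\alpha>0$. A strategy of agent $v$ is a set $s_v\subseteq V\setminus\{v\}$. A strategy profile $s$ defines an undirected graph $G$ on $V$, in which $uv$ is an edge if $v\in s_u$ or $u\in s_v$. If $v\in s_u$, we say that $u$ \emph{buys} the edge and write $u\to v$. With $d_G$ the distance in $G$, the cost of $v$ is
\[
\alpha|s_v|+D_G(v),\qquad\text{where}\quad D_G(v)=\max_{w\in V}d_G(v,w).
\]
We call $D_G(v)$ the \emph{usage cost} of $v$. It is infinite if $G$ is disconnected.

A profile is a (pure) Nash equilibrium if no agent can strictly lower its cost by changing its own strategy. The graph of such a profile, together with the buyers of its edges, is an \emph{equilibrium graph}. It is connected, and each of its edges has exactly one buyer. The social cost is the sum of the costs of all agents, and $\mathrm{PoA}(n,\alpha)$ is the largest social cost of an equilibrium divided by the least social cost of any profile. For $\alpha\ge2/(n-2)$ a star is optimal~\cite{demaine}. So for $\alpha\ge2$ the least social cost is
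\begin{equation}\label{eq:opt}
\mathrm{OPT}=\alpha(n-1)+2n-1 .
\end{equation}

The radius $rad(G)$ and the diameter $diam(G)$ are the least and the largest value of $D_G$. A vertex $v$ is \emph{central} if $D_G(v)=rad(G)$. An agent who buys one more edge, to a central vertex, has usage cost at most $rad(G)+1$. Hence every equilibrium graph satisfies
\begin{equation}\label{eq:diam}
diam(G)\le rad(G)+1+\lfloor\alpha\rfloor .
\end{equation}
A \emph{biconnected component} is a maximal $2$-connected subgraph with at least three vertices. A connected graph is a tree exactly when it has no biconnected component.

\section{Equilibrium Graphs}

In Subsections~\ref{sec:cycles}--\ref{sec:below} we fix a price $\alpha>2$, an equilibrium graph $G$ that is not a tree, and a biconnected component $H$ of $G$. Subsection~\ref{sec:cycles} collects facts about the cycles of $H$. Subsection~\ref{sec:above} treats $\alpha>3$. It shows that an agent who buys two edges of $H$ has small usage cost, and deduces that an agent with the largest usage cost in $H$ buys an edge to a vertex of degree $2$. Such an agent will do better by skipping that vertex. Subsection~\ref{sec:below} shows that cycles are long for $2<\alpha\le3$. The theorems follow in Subsection~\ref{sec:main}.

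We write $d$ and $D$ for $d_G$ and $D_G$. Shortest paths between vertices of $H$ stay in $H$. For $v\in V(H)$, let $S(v)$ be the set of vertices of $G$ whose nearest vertex in $H$ is $v$, and let $h(v)=\max_{x\in S(v)}d(v,x)$. Every path that leaves $S(v)$ does so through $v$. Therefore
\begin{equation}\label{eq:ecc}
D(v)=\max_{w\in V(H)}\bigl(d(v,w)+h(w)\bigr)\qquad\text{for } v\in V(H).
\end{equation}
We will let an agent $v\in V(H)$ remove some of its edges in $H$ and possibly buy an edge to another vertex of $H$. We write $d'$ for the distances after such a change. The new usage cost of $v$ is given by~\eqref{eq:ecc} with $d'$ in place of $d$. If the edge to be bought is already present, $v$ does not buy it, and the change is only cheaper. Degrees are always taken in $H$, and we put
\[
r=\min_{v\in V(H)}D(v),\qquad R=\max_{v\in V(H)}D(v).
\]

\subsection{Cycles in the Equilibrium Graph}\label{sec:cycles}

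\begin{definition}[Spare Edge]
An edge $a\to a'$ of $H$ is \emph{spare} for $b\in V(H)$ if some shortest path from $b$ to $a'$ avoids it. Otherwise it is \emph{needed} for $b$.
\end{definition}

The edge $a\to a'$ is spare for $a'$ and needed for $a$. If it is needed for $b$, then $a$ is the only neighbor of $a'$ that is closer to $b$ than $a'$ is.

\begin{definition}[Min Cycle, Directed Cycle]
A cycle $C$ is a \emph{min cycle} if it contains a shortest path of $G$ between any two of its vertices. It is \emph{directed} if each of its vertices buys exactly one of its edges.
\end{definition}

\begin{definition}[Hub]
A \emph{hub} is a vertex that buys at least two edges of $H$.
\end{definition}

\begin{lemma}[\cite{wang}]\label{lem:swap}
Let $a,b\in V(H)$. If $a$ buys an edge that is spare for $b$, then $D(a)\le D(b)+1$. If $a$ buys two such edges, then $D(a)\le D(b)+1-\alpha$.
\end{lemma}

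\begin{proof}
Note that $a\ne b$. Let $a$ remove these edges and buy $ab$. Every vertex $x\ne a,b$ of $H$ keeps an edge to a neighbor that was closer to $b$. By induction on $d(b,x)$ we get $d'(b,x)\le d(b,x)$ for all $x\in V(H)$. So the new usage cost of $a$ is at most $D(b)+1$. Both claims follow, since the change cannot be profitable. \qed
\end{proof}

\begin{lemma}[\cite{lenzner,wang}]\label{lem:min}
A shortest cycle through a given edge of $H$ is a min cycle, and every min cycle in $H$ is directed. In particular, every vertex of $H$ buys an edge of $H$.
\end{lemma}

\begin{proof}
Let $C$ be a shortest cycle through an edge $e$. If $C$ is not a min cycle, choose $u,v$ on $C$ with $d(u,v)<d_C(u,v)$ and with $d(u,v)$ as small as possible. Then a shortest $u$-$v$-path has no inner vertex on $C$. Together with the $u$-$v$-path in $C$ that contains $e$, it forms a shorter cycle through $e$, a contradiction.

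Now let $u_0,u_1,\dots,u_{L-1}$ be a min cycle that is not directed. We may assume that $u_0$ buys both of its edges on the cycle. Put $k=\lfloor L/2\rfloor$, and let $b\in\{u_k,u_{k+1}\}$ be the buyer of $u_ku_{k+1}$. The paths along the cycle from $b$ to $u_1$ and to $u_{L-1}$ that avoid $u_0$ have length at most $k$, so they are shortest paths. Thus both edges of $u_0$ are spare for $b$. The paths along the cycle from $u_0$ to $u_k$ and to $u_{k+1}$ that avoid the edge $u_ku_{k+1}$ also have length at most $k$, so this edge is spare for $u_0$. Lemma~\ref{lem:swap} gives $D(u_0)\le D(b)+1-\alpha\le D(u_0)+2-\alpha$, which contradicts $\alpha>2$. \qed
\end{proof}

\begin{corollary}\label{cor:hub}
If $H$ is not a cycle, then every min cycle in $H$ contains a hub.
\end{corollary}

\begin{proof}
Let $C$ be a min cycle in $H$. Some edge of $H$ outside $C$ has an endpoint on $C$, and this edge lies on a directed cycle $C'\ne C$. If $C$ had no hub, then $C'$, followed from a common vertex, could never leave $C$. \qed
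\end{proof}

\begin{lemma}[\cite{wang}]\label{lem:range}
$R\le r+2$.
\end{lemma}

\begin{proof}
Take $c,v\in V(H)$ with $D(c)=r$ and $D(v)=R$. Follow edges $v=v_0\to v_1\to\cdots$ in $H$. The distance from $c$ grows along every edge that is needed for $c$, so there is a first edge $v_j\to v_{j+1}$ that is spare for $c$. Then $D(v_j)\le r+1$. If $j>0$, then $v_0,\dots,v_j$ is a shortest path. So $v_0\to v_1$ is spare for $v_j$, and $D(v)\le D(v_j)+1$. \qed
\end{proof}

\begin{lemma}\label{lem:girth}
Every cycle in $H$ has length at least $2\lceil\alpha\rceil+1$. Moreover, $h(v)\le R-\lceil\alpha\rceil$ for every $v\in V(H)$.
\end{lemma}

\begin{proof}
A shortest cycle of $H$ is a directed min cycle $u_0\to u_1\to\dots\to u_{L-1}\to u_0$. Number it so that $u_0$ has the largest usage cost on it, and put $k=\lfloor L/2\rfloor$ and $b=u_{k+1}$. The cycle contains shortest paths from $b$ to $u_0$ and to $u_1$ that avoid $u_0u_1$. Hence removing this edge changes no distance from $b$, and leaves $u_0$ with usage cost at most
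\[
(L-k-1)+D(b)\le\lceil L/2\rceil-1+D(u_0).
\]
Since the removal is not profitable, $\lceil L/2\rceil-1\ge\alpha$. This gives $L\ge2\lceil\alpha\rceil+1$.

Every $v\in V(H)$ lies on a min cycle, and so has distance at least $\lceil\alpha\rceil$ from some $u\in V(H)$. By~\eqref{eq:ecc}, $R\ge D(u)\ge\lceil\alpha\rceil+h(v)$. \qed
\end{proof}

\begin{lemma}\label{lem:skip}
Let $k\in\{2,3\}$, and let $u_0\to u_1\to\dots\to u_k$ be a path in $H$ whose inner vertices have degree $2$. Then
\[
D(u_0)\le\max\Bigl\{D(u_1)+2-k,\ 3+\max_{0<i<k}h(u_i)\Bigr\}.
\]
\end{lemma}

\begin{proof}
Let $u_0$ replace $u_0u_1$ by $u_0u_k$. The inner vertices of the path are then within distance $3$ of $u_0$. For any other $w\in V(H)$, consider a shortest path from $u_1$ to $w$ in $H$. If it starts with the edge $u_1u_0$, then $d'(u_0,w)\le d(u_1,w)-1$. Otherwise it starts with $u_1,\dots,u_k$, and $d'(u_0,w)\le1+d(u_1,w)-(k-1)$. In both cases $d'(u_0,w)+h(w)\le D(u_1)+2-k$. So the right-hand side of the claim bounds the new usage cost of $u_0$, which cannot be less than $D(u_0)$. \qed
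\end{proof}

\subsection{Hubs for $\alpha>3$}\label{sec:above}

Lemma~\ref{lem:swap} trades two edges for one when both are spare. The next lemma drops this condition by choosing the new neighbor to be a vertex that determines the usage cost of the hub. Seen from that vertex, the hub lies at most one level above the bottom of $H$, so little depends on its edges.

\begin{lemma}\label{lem:hub}
If $\alpha>3$, then every hub $a$ satisfies $D(a)\le R-2$.
\end{lemma}

\begin{proof}
Suppose that $a\to a_1$ and $a\to a_2$ are two edges of $H$ and that $D(a)\ge R-1$. Choose $w\in V(H)$ with $d(a,w)+h(w)=D(a)$. By Lemma~\ref{lem:girth} we have $h(a)\le R-4$, so $w\ne a$. Let $a$ remove both edges and buy $aw$.

Let $T$ be the set of those $a_i$ for which $a\to a_i$ is needed for $w$. For $a_i\in T$ and any $x\in V(H)$, equation~\eqref{eq:ecc} gives
\[
d(w,a_i)+h(w)=D(a)+1\ge R\ge D(x)\ge d(w,x)+h(w).
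\]
So no vertex of $H$ is farther from $w$ than a vertex of $T$.

We claim that $d'(w,x)\le d(w,x)$ for all $x\in V(H)\setminus T$. This is clear for $x=w$ and $x=a$. Any other such $x$ keeps an edge to a neighbor $y$ with $d(w,y)=d(w,x)-1$. Since $x$ is farther from $w$ than $y$, we have $y\notin T$. The claim follows by induction on $d(w,x)$.

Now let $a_i\in T$. As $H$ is biconnected, $a_i$ has a neighbor $z\ne a$ in $H$. The cycles of $H$ are longer than $3$, so $z\notin T$. Hence
\[
d'(w,a_i)\le d'(w,z)+1\le d(w,z)+1\le d(w,a_i)+1 .
\]
Thus $d'(a,x)\le d(w,x)+2$ for all $x\in V(H)$. The new usage cost of $a$ is therefore at most $D(w)+2\le R+2\le D(a)+3$. Since $a$ saves $\alpha>3$ on edges, the change is profitable, a contradiction. \qed
\end{proof}

\begin{lemma}\label{lem:successor}
Let $\alpha>3$, and let $u\to u'$ be an edge of $H$ with $D(u)=R$. Then $u'$ has degree $2$.
\end{lemma}

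\begin{proof}
By Lemmas~\ref{lem:swap} and~\ref{lem:hub}, the edge $u\to u'$ is not spare for any hub. It is spare for $u'$, so $u'$ is not a hub and buys exactly one edge of $H$.

Suppose that $u'$ has degree at least $3$. Then $H$ is not a cycle, and it has an edge $x\to u'$ with $x\ne u$. By Lemma~\ref{lem:min}, this edge lies on a directed min cycle $C$. The other edge of $C$ at $u'$ is bought by $u'$, so $C$ does not contain $u\to u'$. By Corollary~\ref{cor:hub}, $C$ contains a hub $c$. Being a min cycle, it also contains a shortest path from $c$ to $u'$. Hence $u\to u'$ is spare for $c$, a contradiction. \qed
\end{proof}

\subsection{Cycle Lengths for $2<\alpha\le3$}\label{sec:below}

For $\alpha\le3$ the change in Lemma~\ref{lem:hub} need not be profitable. We show instead that if $r$ is large, then $H$ branches often and has no short cycle.

\begin{lemma}\label{lem:depth}
If $2<\alpha\le3$, then $diam(G)\le r+4$, and $h(v)\le4$ for all $v\in V(H)$.
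\end{lemma}

\begin{proof}
The first claim follows from~\eqref{eq:diam}, since $rad(G)\le r$. By Lemmas~\ref{lem:range} and~\ref{lem:girth}, $h(v)\le R-3<D(v)$. So a vertex farthest from $v$ lies outside $S(v)$. Its distance from a deepest vertex of $S(v)$ is $D(v)+h(v)$. Hence $r+h(v)\le diam(G)\le r+4$. \qed
\end{proof}

\begin{lemma}\label{lem:branch}
If $2<\alpha\le3$ and $r\ge8$, then every path on four vertices in $H$ contains a vertex of degree at least $3$. In particular, $H$ is not a cycle.
\end{lemma}

\begin{proof}
A path on four vertices of degree $2$ lies on a directed cycle of length at least $7$. So it consists of the inner vertices of a path $u_0\to u_1\to\dots\to u_5$. By Lemma~\ref{lem:skip} with $k=3$ and Lemma~\ref{lem:depth},
\[
D(u_i)\le\max\{D(u_{i+1})-1,\ 7\}\qquad\text{for } i=0,1,2 .
\]
As $D(u_i)\ge8$, we get $D(u_3)\ge D(u_0)+3$. This contradicts Lemma~\ref{lem:range}. \qed
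\end{proof}

\begin{lemma}\label{lem:long}
If $2<\alpha\le3$ and $H$ is not a cycle, then every cycle in $H$ has length at least $r/3+4$.
\end{lemma}

\begin{proof}
Let $C$ be a shortest cycle of $H$, and let $L$ be its length. It is a directed min cycle, and by Corollary~\ref{cor:hub} it contains a hub $a$. So $a$ buys an edge $a\to a_1$ of $H$ outside $C$ and an edge $a\to a_2$ on $C$. Let $X$ be the set of vertices of $H$ that are reached from $a$ by some shortest path starting with $aa_1$. Choose $b\in X$ farthest from $a$, and put $\ell=d(a,b)$.

\emph{Step 1: $\ell\ge r/3$.} A shortest cycle through $aa_1$ is a min cycle. If its length is $L_1$, it contains a vertex of $X$ at distance $\lfloor L_1/2\rfloor$ from $a$. Hence $L_1\le2\ell+1$. Suppose that $a$ removes $aa_1$. Its distances to the vertices of $H$ outside $X$ do not change. By going around the cycle, it reaches each vertex of $X$ in at most $\ell+L_1-2\le3\ell-1$ steps. The usage cost must rise by at least $\alpha>2$, and hence by at least $3$. With Lemma~\ref{lem:depth} this gives $(3\ell-1)+4\ge D(a)+3$, so $3\ell\ge D(a)\ge r$.

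\emph{Step 2: $D(b)\le D(a)+1$.} The vertex $b$ buys an edge $b\to b'$ of $H$. If this edge were needed for $a$, then $b'$ would be a vertex of $X$ at distance $\ell+1$ from $a$. So it is spare for $a$, and Lemma~\ref{lem:swap} applies.

\emph{Step 3: $L\ge\ell+4$.} Suppose that $L\le\ell+3$. Let $a$ remove $aa_1$ and $aa_2$ and buy $ab$. For $w\in V(H)$, take a shortest path $Q$ from $b$ to $w$ in $H$. If $Q$ avoids $a$, then $d'(a,w)\le d(b,w)+1$. Otherwise the part of $Q$ from $a$ to $w$ has length $d(b,w)-\ell$. This part does not use $aa_1$, because $d(b,a_1)=\ell-1$. If it uses $aa_2$, we replace that edge by the rest of $C$. Hence
\[
d'(a,w)\le d(b,w)-\ell+(L-2)\le d(b,w)+1 .
\]
By Step 2, the new usage cost of $a$ is at most $D(b)+1\le D(a)+2$. Since $a$ saves $\alpha>2$ on edges, this is a contradiction.

Steps 1 and 3 prove the lemma. \qed
\end{proof}

\subsection{Tree Nash Equilibria and Price of Anarchy}\label{sec:main}

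We first give the examples that make the threshold exact.

\begin{lemma}\label{lem:examples}
The following graphs are equilibrium graphs.
\begin{enumerate}
\item[(a)] For $\alpha\le1$, the directed cycle of length $3$.
\item[(b)] For $1\le\alpha\le3$, the directed cycle of length $7$.
\item[(c)] For $2\le\alpha\le3$, the directed cycle of length $7$ in which every cycle vertex also buys edges to one or more leaves of its own.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each agent pays $\alpha+1$. It pays $2$ if it buys no edge, and at least $\alpha+1$ otherwise.

(b) Let the cycle be $u_0\to u_1\to\dots\to u_6\to u_0$. Agent $u_0$ pays $\alpha+3$. If it buys no edge, it pays $6$. If it buys one edge, to $b$, then the other vertices within distance $2$ of it are $u_5$, $u_6$, $b$ and the neighbors of $b$. These include at most five of $u_1,\dots,u_6$, so it pays at least $\alpha+3$. With two, three or four edges it pays at least $2\alpha+2$, and with more edges at least $5\alpha+1$. None of these amounts is less than $\alpha+3$.

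(c) Cycle vertices have usage cost $4$, and leaves have usage cost $5$. Agent $u_0$ must keep the edges to its leaves. If it buys no other edge, its usage cost becomes $7\ge4+\alpha$. If it buys one other edge, then as in (b) some $u_i$ is at distance at least $3$, and the leaves of $u_i$ are at distance at least $4$. It remains to consider an agent who buys more edges than before. With one more edge, a cycle vertex has usage cost at least $2$ and a leaf has usage cost at least $3$, so the gain is at most $2\le\alpha$. With two or more additional edges, the gain is at most $4\le2\alpha$. \qed
\end{proof}

\begin{theorem}\label{thm:tree}
For $\alpha>3$, every equilibrium graph is a tree. For every $\alpha\le3$ there is an equilibrium graph that is not a tree, and for $2\le\alpha\le3$ there is one on $n$ vertices for every $n\ge14$.
\end{theorem}

\begin{proof}
The examples are given by Lemma~\ref{lem:examples}. Let $\alpha>3$, and suppose that an equilibrium graph has a biconnected component $H$. Choose $u_0\in V(H)$ with $D(u_0)=R$, and a path $u_0\to u_1\to u_2\to u_3$ along a min cycle of $H$. By Lemma~\ref{lem:successor}, $u_1$ has degree $2$. By Lemma~\ref{lem:girth}, $3+h(v)\le R-1$ for all $v\in V(H)$.

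If $D(u_1)\le R-1$, then Lemma~\ref{lem:skip} with $k=2$ gives $D(u_0)\le R-1$. If $D(u_1)=R$, then $u_2$ also has degree $2$ by Lemma~\ref{lem:successor}, and Lemma~\ref{lem:skip} with $k=3$ gives $D(u_0)\le R-1$. Both cases contradict the choice of $u_0$. \qed
\end{proof}

Wang~\cite[Theorem~2]{wang} proved that the price of anarchy is less than $3$ if all equilibria are trees. By Theorem~\ref{thm:tree} this applies to all $\alpha>3$. We now find the limiting value.

\begin{theorem}\label{thm:poa}
For every fixed $\alpha>3$ we have $\mathrm{PoA}(n,\alpha)<3$ for all $n$, and
\[
\lim_{n\to\infty}\mathrm{PoA}(n,\alpha)=\frac{\alpha+2\lfloor\alpha\rfloor+3}{\alpha+2}.
\]
In particular, the supremum of $\mathrm{PoA}(n,\alpha)$ over all $n$ and all $\alpha>3$ is $3$.
\end{theorem}

\begin{proof}
It remains to compute the limit. Put $k=\lfloor\alpha\rfloor+1$. Every equilibrium graph $G$ is a tree, so $rad(G)=\lceil diam(G)/2\rceil$. As in~\cite{wang}, inequality~\eqref{eq:diam} then bounds the diameter: $diam(G)\le2k+1$. The social cost is thus at most $\alpha(n-1)+(2k+1)n$. By~\eqref{eq:opt}, it suffices to find, for all large $n$, a tree equilibrium in which all but $O(k)$ agents have usage cost $2k+1$.

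Take two vertices $c_1\to c_2$, and attach to each of them four paths of length $k$, called \emph{legs}. A \emph{side} consists of $c_i$ and its legs, and the \emph{depth} of a vertex on that side is its distance from $c_i$. Add $n-8k-2$ leaves to one leg, at its vertex of depth $k-1$. Every edge other than $c_1c_2$ is bought by its endpoint of smaller depth. A vertex of depth $t$ has usage cost $t+k+1$, and all but $O(k)$ vertices have depth $k$.

Let an agent $v$ of depth $t$ change its strategy. Each edge it bought leads to a component of $G-v$ that no other agent joins to $v$, and $v$ must again buy an edge into each of these components. So it buys $j\ge0$ more edges than before. We show that its usage cost falls by at most $j\alpha$.

If $j\ge3$, the gain is at most $2k\le3\alpha$. If $j\le2$, then at most three of the edges that $v$ buys end on the other side. Some leg on that side can then be entered only through its $c_i$. So the new usage cost is at least $k+1$, and the gain is at most $t$. Since $k\le2\alpha$ and $k-1\le\alpha$, only two cases remain.
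\begin{itemize}
\item $j=0$ and $t\ge1$. All edges that $v$ buys go to its descendants, so its distances to the other side do not change.
\item $j=1$ and $t=k$. Then $v$ buys a single edge, to a vertex $b$. Take a leg that does not contain $v$, on the side that does not contain $b$. A vertex of depth $k$ in this leg had distance at least $2k$ from $v$ and at least $k+1$ from $b$. So the new usage cost is at least $k+2$, and the gain is at most $k-1\le\alpha$.
\end{itemize}
Hence the tree is an equilibrium graph. \qed
\end{proof}

\begin{theorem}\label{thm:log}
Let $2<\alpha\le3$, and let $G$ be an equilibrium graph. Then every cycle of $G$ has length at least $(diam(G)+8)/3$, and
\[
diam(G)\le24\log_2n+16 .
\]
Consequently, $\mathrm{PoA}(n,\alpha)\le8\log_2n+8$.
\end{theorem}

\begin{proof}
If $G$ is a tree, then~\eqref{eq:diam} gives $diam(G)\le9$. Otherwise let $g$ be the length of a shortest cycle of $G$, and let $H$ be the biconnected component containing it. By Lemma~\ref{lem:depth}, $diam(G)\le r+4$. If $r\le7$, then $diam(G)\le11$, and $g\ge7$ by Lemma~\ref{lem:girth}, so both claims about $G$ hold.

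Let $r\ge8$. By Lemmas~\ref{lem:branch} and~\ref{lem:long},
\[
g\ge r/3+4\ge(diam(G)+8)/3 .
\]
We now count as in the Moore bound. Fix a vertex of $H$ and an integer $j\ge1$ with $8j<g$. All degrees in $H$ are at least $2$, so by Lemma~\ref{lem:branch} every path of length $4i$ with $i<j$ has at least two extensions to a path of length $4i+4$. Hence at least $2^j$ paths of length $4j$ start at the fixed vertex. Their endpoints are distinct because $8j<g$, so $2^j\le n$. This fails for $j=\lfloor\log_2n\rfloor+1$, and therefore $g\le8\log_2n+8$. It follows that $diam(G)\le3g-8\le24\log_2n+16$.

For the price of anarchy, take a shortest path tree of $G$ rooted at a central vertex. No agent buys two edges outside this tree. Indeed, replacing them by an edge to the root would save $\alpha>2$ and leave a usage cost of at most $rad(G)+1$. The root buys no edge outside the tree, so $G$ has at most $2(n-1)$ edges. By~\eqref{eq:opt}, $\mathrm{OPT}\ge\alpha(n-1)$ and $\mathrm{OPT}\ge3n$. The social cost of $G$ divided by $\mathrm{OPT}$ is thus at most
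\[
\frac{2\alpha(n-1)+n\cdot diam(G)}{\mathrm{OPT}}\le2+\frac{diam(G)}{3}\le8\log_2n+8 .
\]
This proves the last claim. \qed
\end{proof}

\section{Conclusion}

The tree threshold of the max-distance network creation game is exactly $3$. Above it, the price of anarchy is less than $3$ and its limit is known for every fixed price. For $2<\alpha\le3$ equilibria can have cycles, but their diameter and the price of anarchy are at most logarithmic in $n$.

Two questions remain open. First, we do not know whether the price of anarchy is constant for $2<\alpha\le3$. By Theorem~\ref{thm:log}, a counterexample would consist of graphs of unbounded diameter whose girth is proportional to the diameter. We know of no equilibrium with more than one cycle at these prices. Second, we have not improved the bound $2^{O(\sqrt{\log n})}$ for $1<\alpha\le2$, where the proof that min cycles are directed no longer applies. Together with~\cite{schlegel}, our results show that the supremum of the fixed prices at which the price of anarchy is not $O(\log n)$ lies between $1$ and $2$.

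\end{document}
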